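# Exponentially Sparse Sensing of Arbitrary Ergodic Spectrum Bands

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recency-based policies obtain logarithmic weak regret by sensing a suboptimal band at geometrically growing instants $z_j\approx\gamma^j$. They have been analyzed for independent and Markovian bands. We ask how far these instants must be moved if the sample mean is to converge to the true mean on every bounded stationary ergodic band. We find the critical exponent: such a schedule with $z_j=\gamma^{\,j+O((\ln\ln j)^\alpha)}$ exists for every $\alpha>1$ and for no $\alpha<1$. In particular, the pointwise ergodic theorem for bounded functions can hold along a sequence with $z_j^{1/j}\to\gamma>1$. The recency-based policy itself can have linear regret on an ergodic band, whatever its exploration bonus. Our construction yields a deterministic policy whose regret is asymptotically within any prescribed factor $1+\delta$ of the Lai–Robbins expression. This holds almost surely on all stationary ergodic bands, and in expectation on independent ones.**

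***Index Terms*—Cognitive radio, restless multi-armed bandit, recency-based exploration, sensing schedule, pointwise ergodic theorem**

## I. INTRODUCTION

A cognitive radio that has found a good frequency band would like to look at the other bands as seldom as possible. What it learns from these rare looks depends on when it takes them. Rotating radars and framed transmissions, for example, never forget their phase. A sparse sequence of sensings can therefore keep meeting a primary user who is almost always absent.

Oksanen and Koivunen [1] treat the choice of band as a restless multi-armed bandit problem. Their policy senses the band with the largest index

$$I_k(n)=\bar x_k(n)+g\big(n/\tau_k(n)\big). \tag{1}$$

Here $\bar x_k(n)$ is the sample mean of band $k$, and $\tau_k(n)$ is its last sensing instant. The bonus $g$ is concave, strictly increasing and unbounded, with $g(1)=0$. Once the sample means have settled, the sensing instants $z_j$ of a band with optimality gap $\Delta$ grow by a factor of about $\gamma=g^{-1}(\Delta)$ per step. The regret is then logarithmic along the sample path, and each doubling of time adds only a bounded amount to it.

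The channel model enters this argument through the convergence of the sample means. For two-state Markov bands, [1] secures convergence by grouping the sensings into regenerative cycles. A general stationary ergodic band has a long-run mean but need not have such cycles. This raises our question: *how much of the geometric schedule can be kept if it has to work on every stationary ergodic band?*

We show that the growth rate $\gamma$ can be kept exactly. The sensings must be bunched, but bunches slightly larger than $\ln\ln j$ suffice.

### A. Contributions and structure of the paper

- We construct schedules with $z_j=\gamma^{\,j+O((\ln\ln j)^\alpha)}$, for any $\alpha>1$, that are consistent on all bounded ergodic bands. This is the main result. An existing lower bound method rules out $\alpha<1$.
- We show that no deterministic policy has bounded regret per doubling of time on all ergodic bands, and that (1) can have linear regret.
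- We give a deterministic policy with almost surely logarithmic regret on all ergodic bands and a nearly optimal constant on independent Bernoulli bands. Its regret per doubling is almost surely $O((\ln\ln\ln n)^\alpha)$.

Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V gives the construction, and Section VI concludes. The theorems are proved in the appendices.

## II. RELATED WORK

For independent rewards, Lai and Robbins [2] identified the optimal logarithmic regret. UCB1 [3] attains its order, and KL-UCB [4] attains its constant for Bernoulli rewards. Logarithmic weak regret for restless finite Markov chains is obtained in [5], [6], given bounds on the parameters of the chains. Grünewälder and Khaleghi [7] allow $\varphi$-mixing rewards when the sum of the mixing coefficients is known. We assume no mixing.

Cowan and Katehakis [8] obtain arbitrarily slow almost sure regret whenever the observed rewards obey the strong law of large numbers. On a restless band, that hypothesis depends on the sensing instants, and it is the subject of this paper.

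Averages along sparse sequences have long been studied in ergodic theory. If $z_{j+1}/z_j\ge\gamma>1$, they diverge for some indicator functions [9]. Mondal, Roy and Wierdl [10] extended this to $z_{j+1}/z_j\ge1+(\ln\ln j)^{-\alpha}$ with $\alpha<1$. Our Theorem 2(a) is their grid argument under a slightly weaker hypothesis. The Diophantine idea behind Theorem 1 is also classical; see [11].

On the positive side, Jones, Lacey and Wierdl [12], following Bourgain [13], obtained almost everywhere convergence for $L^2$ functions along a sequence with $z_{j+1}/z_j>\exp((\ln j)^{-1-\epsilon})$. This guarantees $O(\ln n\,(\ln\ln n)^{1+\epsilon})$ sensings up to time $n$, and $O((\ln\ln n)^{1+\epsilon})$ per doubling. For bounded functions we reduce these figures to $(1+o(1))\log_\gamma n$ and $O((\ln\ln\ln n)^{1+\epsilon})$.

Good sequences built from long blocks [14] can be sparser still, but they alternate long bursts with very long pauses. Recent explicit examples grow like $\exp((\ln j)^c)$ with $1<c<8/7$ [15]. We know of no earlier good sequence with $z_j^{1/j}\to\gamma\in(1,\infty)$.

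Our construction combines three known tools: Bourgain's Fourier estimate for random sets [13], the subsampling of a sample, familiar from the theory of samplers [16], and Rota's maximal inequality [17].

## III. PROBLEM FORMULATION

### A. System model

There are $K$ bands, and one is sensed in each slot $n\ge1$. Band $k$ offers the reward $x_k(n)\in[0,1]$. We call the band *ergodic* if $(x_k(n))_{n\in\mathbb Z}$ is stationary and ergodic, and write $\mu_k$ for its mean. Sensing does not affect the rewards, and different bands may be dependent.

With $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, the weak regret is, as in [1],

$$R(n)=\sum_k\Delta_kM_k(n),$$

where $M_k(n)$ counts the sensings of band $k$ up to time $n$.

### B. Objective

A *schedule* is a fixed sequence of positive integers $z_1<z_2<\cdots$. It is *consistent* if, for every ergodic band $x$ with mean $\mu$,

$$\frac1m\sum_{j\le m}x(z_j)\to\mu\qquad\text{almost surely.}$$

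We seek consistent schedules as close as possible to $\gamma^j$. For policies, our benchmark is

$$C^*=\sum_{k:\Delta_k>0}\frac{\Delta_k}{d(\mu_k,\mu^*)},$$

where $d$ is the Kullback–Leibler divergence between Bernoulli laws. A policy whose expected regret is subpolynomial on all independent Bernoulli bands has $\liminf \mathrm E[R(n)]/\ln n\ge C^*$ on them [2].

### C. Discussion on the system model

Like (1), our policies are deterministic. Private randomness would make consistency easy: one could sense a uniformly random slot of each interval $[2^j,2^{j+1})$. By Theorem 2(a), however, no realization of that rule is a consistent schedule. We want one timetable that works even for bands that depend on the timetable.

## IV. THE PROPOSED SCHEDULE AND POLICY

### A. Recency-based exploration on ergodic bands

**Theorem 1.** *Let $K=2$ and $x_1\equiv1/2$. Suppose that a deterministic policy has bounded $R(2n)-R(n)$ when $x_2\equiv0$. Then for every $\epsilon\in(0,1/2)$ there is an ergodic $\{0,1\}$-valued band 2 with $\mu_2\ge1-\epsilon$ on which $R(n)/n\to\mu_2-1/2$ with positive probability.*

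*Proof:* See Appendix A. ∎

Policy (1) satisfies the hypothesis for every $g$. When $x_2\equiv0$, it senses band 2 after initialization only if $g(n/\tau_2(n))\ge1/2$, so $z_{j+1}\ge g^{-1}(1/2)\,z_j$.

### B. Consistent schedules

**Theorem 2.** *Let $\gamma>1$.*

*(a) Let $0<\alpha<1$, and suppose that $z_{j+w_j}\ge2z_j$ for some integers $w_j=O((\ln\ln j)^\alpha)$. For every $\epsilon>0$ there is an ergodic $\{0,1\}$-valued band with $\mu\ge1-\epsilon$ whose sample mean along $(z_j)$ has lower limit $0$ almost surely. In particular, no schedule satisfying*

$$z_j=\gamma^{\,j+O((\ln\ln j)^\alpha)} \tag{2}$$

*is consistent.*

*(b) For every $\alpha>1$, some schedule satisfying (2) is consistent.*

*Proof:* See Appendices A and B. ∎

The schedule in (b) consists of short *visits*. Fix $\alpha>1$ and an integer $\Lambda\ge4$ with

$$1+\alpha\,\frac{\ln4}{\ln\Lambda}<\alpha. \tag{3}$$

*Level* $l$ is the range $\Lambda^l\le\ln n<\Lambda^{l+1}$. Let $G_l$ be the largest power of two not exceeding $\Lambda^l/(\ln l)^\alpha$. For all $l$ from some $l_0$ on, $G_l$ is an integer dividing $G_{l+1}$. Put

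$$\lambda_l=\frac{\Lambda^{l+1}-\Lambda^l}{G_l}\asymp(\ln l)^\alpha,\qquad t_{l,c}=\big\lfloor e^{\Lambda^l+c\lambda_l}\big\rfloor\quad(0\le c<G_l).$$

We call the $t_{l,c}$ *centers*. Band $k$ will be visited near the instants $k\,t_{l,c}$.

**Theorem 3.** *For each $k\ge1$ there are sets $V^k_{l,c}(m)$ of $m$ slots, defined for all large $l$, all $0\le c<G_l$ and all $m\ge1$, with the following properties. With $t=t_{l,c}$, the set $V^k_{l,c}(m)$ lies in $[k(t-\sqrt t),\,k(t+\sqrt t)+m]$. For every ergodic band $x$ with mean $\mu$, almost surely*

$$e_l:=\frac1{G_l}\sum_{c}\ \sup_{m\ge\lambda_l/\ln\ln l}\ \Big|\frac1m\sum_{n\in V^k_{l,c}(m)}x(n)-\mu\Big|\to0. \tag{4}$$

*Proof:* See Section V and Appendix B. ∎

Thus nearly every visit estimates the mean accurately on its own. Because of the supremum in (4), its size may be chosen from the data.

### C. The policy

Fix $\delta>0$. If $t=t_{l,c}$ and $t^+$ is the next center, *round* $(l,c)$ consists of the slots in $[t/2,t^+/2)$. Sensings made during visits are called *probes*. At the start of a round, $S_k$ and $\hat\mu_k$ denote the number and the mean of all earlier probes of band $k$.

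> **Initialization:** Sense band 1 until the first round of a large fixed level. Use the rates $\rho_k=1$ on that level. In its first round all bands are active.
>
> **At the start of each later level $l$:** With $1/0=\infty$, set
> $$\rho_k\leftarrow\min\Big\{2\rho_k,\ \frac{1+\delta}{\min\{d(\hat\mu_k,\max_{k'}\hat\mu_{k'}),\ \ln\ln l\}}\Big\}. \tag{5}$$
>
> **In round $(l,c)$:**
> 1. Let $J_k=\{y\in[0,1]:S_k\,d(\hat\mu_k,y)\le(1+\delta/2)\ln t^+\}$. Band $k$ is *active* unless $\max J_k<\min J_{k'}$ for some $k'$.
> 2. Probe every band $k$ on $V^k_{l,c}(\lceil\rho_k\lambda_l\rceil)$.
> 3. In the remaining slots, run a fresh copy of UCB1 on the active bands.

A band with the largest $\hat\mu_k$ is always active. By induction, $1/\ln\ln l\le\rho_k\le2^l$ on level $l$. Hence the visits are disjoint and lie in their rounds if the initial level is large enough.

**Theorem 4.** *Let $\mu^*<1$. If all bands are ergodic, then almost surely*

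$$\frac{R(n)}{\ln n}\to(1+\delta)C^*,\qquad R(2n)-R(n)=O\big((\ln\ln\ln n)^\alpha\big).$$

*If the reward vectors are i.i.d. in time, then also $\limsup \mathrm E[R(n)]/\ln n\le(1+\delta)C^*$.*

*Proof:* See Appendix C. ∎

### D. Intuition on the critical exponent

The following explanation is heuristic. The sample mean is renewed about once per level, and the $j$th sensing lies on level $l\asymp\ln j$. Because the centers are far apart, a band can be tuned so that all visits of a level err together. A level made of visits of size $w$ is then worth only $w$ samples, and it misleads with probability about $e^{-w}$. Summability over $l$ suggests the threshold $w\approx\ln l\approx\ln\ln j$.

Reaching this threshold is harder, because the ergodic theorem has no rate. We use summable error bounds only to compare a visit with averages over long intervals. Those averages are then controlled by a maximal inequality, which is available because each visit reuses earlier centers as offsets.

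## V. CONSTRUCTING THE VISITS

Let $T$ be an invertible measure preserving map of a probability space, and write $T^yh=h\circ T^y$. We identify a finite list $U$ of integers, repetitions allowed, with the *averaging operator*

$$Uh=\frac1{|U|}\sum_{y\in U}T^yh .$$

These operators commute and preserve positivity and expectations. A product of operators corresponds to the list of all sums. We write $\hat U(\theta)$ for the mean of $e^{2\pi\mathrm i y\theta}$ over $y\in U$.

### A. Short lists that imitate a long interval

**Lemma 1.** *Let $\nu\ge1$, $L\ge3$ and $G\ge e^{2\nu^2}\ln L$ be integers, and let $A=(0,\dots,L-1)$. There are lists $U_0,\dots,U_{G-1}$, each of $\nu$ points of $A$, such that for every $T$, every real $h$ with $|h|\le1$ and every $\epsilon>0$,*

$$\frac1G\sum_c\mathrm P\big\{|U_ch-Ah|>\epsilon\big\}\le C_\epsilon\,e^{-b_\epsilon\nu}\,\|h\|_2^2 .$$

*The positive constants $C_\epsilon,b_\epsilon$ depend only on $\epsilon$.*

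*Proof:* Put $D=2^\nu$ and $H=\lceil G/D^\nu\rceil$. Then $H\ge3^\nu\ln L\ge\ln(DL)$. Draw independent lists $B_1,\dots,B_H$, each of $D$ independent uniform points of $A$, and let $\phi_i=\hat B_i-\hat A$.

For fixed $\theta$, Hoeffding's inequality [18] gives $\Pr\{D|\phi_i(\theta)|^2>y\}\le4e^{-y/4}$. Hence $\mathrm E\exp(D|\phi_i(\theta)|^2/8)\le5$, and

$$\Pr\Big\{\frac1H\sum_i|\phi_i(\theta)|^2>\frac{24}D\Big\}\le5^He^{-3H}<\frac1{DL}.$$

Fix lists for which this event occurs at none of the $DL$ multiples of $1/(DL)$ in $[0,1)$. Each $|\phi_i|^2$ is $16\pi L$-Lipschitz, so $H^{-1}\sum_i|\phi_i|^2\le50/D$ everywhere. The spectral theorem and Chebyshev's inequality give

$$\frac1H\sum_i\mathrm P\{|B_ih-Ah|>\epsilon/2\}\le200\,\epsilon^{-2}\,2^{-\nu}\|h\|_2^2. \tag{6}$$

From each $B_i$, form all $D^\nu$ lists of $\nu$ of its entries. Fix a sample point and choose one such list $U$ uniformly. Then $Uh$ is the mean of i.i.d. variables $Y_1,\dots,Y_\nu\in[-1,1]$ with expectation $B_ih$ and second moment $v=B_i(h^2)$. We claim that

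$$\Pr\{|Uh-B_ih|>\epsilon/2\}\le32\,\epsilon^{-2}\,\nu\,v\,\exp\Big(-\frac{(\nu\epsilon/2-2)_+^2}{2\nu}\Big). \tag{7}$$

If $v>\epsilon^2/16$, this follows from Hoeffding's inequality. Otherwise $|B_ih|\le\epsilon/4$, so the event forces $|Y_j|>\epsilon/4$ for some $j$. For a given $j$ this has probability at most $16v/\epsilon^2$. The other centered terms, which are independent of $Y_j$, must then sum to more than $\nu\epsilon/2-2$ in modulus. Hoeffding's inequality and a union bound over $j$ give (7).

Now integrate (7) over the sample point, using $\mathrm Ev=\|h\|_2^2$, and add (6). This proves the required bound for the family of all $HD^\nu$ lists. Since $G\le HD^\nu\le2G$, keeping any $G$ of them at most doubles the average. ∎

### B. The pattern of a visit

Let $L_i=\lfloor e^{\Lambda^i}\rfloor$ and $A_i=(0,\dots,L_i-1)$. On level $l$ put $u=\ln\ln l$ and

$$\nu_1=\lceil u^{1/3}\rceil,\qquad\nu_2=\lceil u^2\rceil,\qquad\nu_3=\lceil u\ln l\rceil .$$

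For $a=1,2,3$, let $s_a$ be the least integer with $G_l\ge e^{2\nu_a^2}\Lambda^{l-s_a}$. Then

$$s_1=\frac{(\alpha+o(1))\,u}{\ln\Lambda},\qquad s_2\asymp u^4,\qquad s_3\asymp u^2\ln^2l. \tag{8}$$

In particular, $1\le s_1<s_2<s_3\le l/2$ for large $l$. Lemma 1, applied to $A^{(a)}=A_{l-s_a}$, gives lists $U^{(a)}_c$ of $\nu_a$ points for $0\le c<G_l$.

For $l_0\le i\le l$, the *ancestor* of $(l,c)$ on level $i$ is the center $\sigma_i=t_{i,\lfloor cG_i/G_l\rfloor}$. Thus $\sigma_l=t_{l,c}$. Let $Q_i=(-\sigma_i,0,0,\sigma_i)$. The *pattern* of the visit is the list

$$W_{l,c}=T^{\sigma_l}\,Q_{l-1}Q_{l-2}\cdots Q_{l-s_1-1}\;U_c^{(1)}U_c^{(2)}U_c^{(3)}. \tag{9}$$

Its length is

$$p_l=4^{s_1+1}\nu_1\nu_2\nu_3=(\ln l)^{1+\alpha\ln4/\ln\Lambda+o(1)},$$

so (3) gives

$$\frac{\lambda_l}{p_l\ln\ln l}\to\infty. \tag{10}$$

With $t=t_{l,c}$, all entries of the $U_c^{(a)}$ and all $\sigma_i$ with $i<l$ are at most $(t+1)^{1/\Lambda}$. For large $l$ the pattern therefore lies within $\sqrt t$ of $t$.

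### C. From a pattern to a set of slots

A pattern has repeated entries, but a slot can be sensed only once. We resolve this with a queue.

Distribute $m$ requests as evenly as possible over the $p_l$ entries of $W_{l,c}$. A request assigned to the entry $y$ arrives in slot $ky$. Each slot serves one request if any is waiting or has just arrived. We define $V^k_{l,c}(m)$ as the set of the $m$ slots that serve a request. It lies in the interval stated in Theorem 3.

## VI. CONCLUSIONS

The exponential growth of the recency-based schedule is compatible with consistency on all bounded ergodic bands, but its even spacing is not. The required departure from it has critical exponent one on the scale $(\ln\ln j)^\alpha$. Short fixed visits can replace regenerative cycles, and they give a deterministic policy with logarithmic regret under no mixing assumption.

The results are asymptotic, and the construction takes effect far beyond any horizon that could be simulated. We have not settled the case $\alpha=1$ of Theorem 2, nor whether $\delta=0$ is possible in Theorem 4. The matching lower bound concerns fixed schedules. For adaptive policies, Theorem 1 shows only that the regret per doubling cannot always stay bounded.

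## APPENDIX A
## PROOFS OF THEOREMS 1 AND 2(a)

**Lemma 2.** *Let $q\ge2$, and let $(y_i)$ be a finite or infinite sequence of positive integers with $y_{i+1}\ge3qy_i$. For any closed arcs $I_i\subset\mathbb R/\mathbb Z$ of length $1/q$, there is an irrational $\theta$ with $y_i\theta\in I_i$ for all $i$.*

*Proof:* An interval of length $1/(qy_i)\ge3/y_{i+1}$ contains two disjoint closed intervals of length $1/(qy_{i+1})$ that are mapped onto $I_{i+1}$ by multiplication by $y_{i+1}$. Nesting these intervals gives uncountably many solutions. ∎

An *interferer* with frequency $\theta$ and uniform random phase $\varphi$ occupies slot $n$ if $\varphi+n\theta\in[0,2/q]$ modulo 1. Given interferers with independent phases, set $x(n)=0$ on occupied slots and $x(n)=1$ elsewhere. This process is stationary.

*Proof of Theorem 1:* When $x_2\equiv0$, the policy senses band 2 at fixed instants $z_j$ with $z_{j+w}\ge2z_j$ for some $w$. Put $r=w\lceil\log_2(3q)\rceil$, and take $q$ so large that $2r/q<\epsilon$. Lemma 2 applies to each residue class $b$ of $j$ modulo $r$. It gives an irrational $\theta_b$ with $z_j\theta_b\in[0,1/q]$ on that class.

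Use $r$ interferers with these frequencies. With probability $q^{-r}$ all phases lie in $[0,1/q]$, and then $x(z_j)=0$ for all $j$. By equidistribution, each interferer occupies a fraction $2/q$ of the slots for every phase. Almost every ergodic component of $x$ therefore has mean at least $1-\epsilon$, and some such component gives positive probability to the event that all $x(z_j)$ vanish.

Take that component as band 2. On this event the policy sees the same history as for $x_2\equiv0$, so it senses band 2 only $O(\ln n)$ times. ∎

*Proof of Theorem 2(a):* For large $N$, take $w=\lceil C(\ln\ln N)^\alpha\rceil$ with $C$ such that $w\ge w_j$ for $\sqrt N<j\le N$. Put $q=w^2$, $r=w\lceil\log_2(3q)\rceil$ and $N_0=\lceil\sqrt N\rceil$. Since $r\ln q=o(\ln\ln N)$, the $q^r$ index blocks

$$(N_0q^{i-1},\,N_0q^i],\qquad1\le i\le q^r,$$

all lie in $(\sqrt N,N]$.

Match these blocks with the $q^r$ grid cubes of side $1/q$ in $[0,1)^r$. Suppose that $j\equiv b\pmod r$ and that the block of $j$ is matched with the cube whose lower corner is $(y_1,\dots,y_r)$. We then require $z_j\theta_b\in[-y_b,-y_b+1/q]$. Lemma 2 provides such frequencies $\theta_1,\dots,\theta_r$.

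Whatever the phases, these $r$ interferers occupy every $z_j$ in the block matched with the cube containing the phase vector. At the end of that block the sample mean is at most $1/q$.

They occupy a given slot with probability at most $2r/q$, which tends to zero as $N\to\infty$. Superpose independent groups of interferers along a sequence $N\to\infty$ for which these probabilities sum to less than $\epsilon$. The resulting process has mean above $1-\epsilon$, and its sample mean has lower limit zero. Some ergodic component has both properties. Finally, (2) implies the hypothesis on $z_{j+w_j}$. ∎

## APPENDIX B
## PROOFS OF THEOREMS 3 AND 2(b)

**Lemma 3** (Rota [17]). *For any integers $\sigma_i$, the operators $Q_i=\frac14(T^{-\sigma_i}+2I+T^{\sigma_i})$ satisfy $\|\sup_l|Q_l\cdots Q_1F|\,\|_2\le2\|F\|_2$.*

*Proof:* Let $\omega_0$ have law $\mathrm P$, let $\xi_i$ be independent fair bits, and put $\omega_i=T^{-\xi_i\sigma_i}\omega_{i-1}$. Each $\omega_l$ is independent of the bit sequence. Hence

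$$X_l:=\mathrm E[F(\omega_0)\mid\omega_l,\xi_{l+1},\xi_{l+2},\dots]=\Big(\prod_{i\le l}\frac{I+T^{\sigma_i}}2\,F\Big)(\omega_l).$$

This is a reverse martingale, and $\mathrm E[X_l\mid\omega_0]=Q_l\cdots Q_1F(\omega_0)$. Doob's inequality completes the proof. ∎

**Lemma 4.** *For every $T$, not necessarily ergodic, and every $F$ with $0\le F\le1$,*

$$\Big\|\limsup_{l\to\infty}\frac1{G_l}\sum_cW_{l,c}F\Big\|_2\le16\|F\|_2 .$$

*Proof:* We use two facts about interval averages. The first is

$$|T^yA_iF-A_iF|\le|y|/L_i. \tag{11}$$

The second is

$$\sum_i\beta_i<\infty,\qquad\text{where }\beta_i=\|A_iF-A_{i+1}F\|_2^2. \tag{12}$$

To see (12), note that $|\hat A_i(\theta)-1|\le\pi L_i|\theta|$ and $|\hat A_i(\theta)|\le1/(2L_i|\theta|)$ for $|\theta|\le1/2$. Since $L_{i+1}\ge2L_i$, the sum $\sum_i|\hat A_i(\theta)-\mathbf 1\{L_i|\theta|\le1\}|^2$ is bounded uniformly in $\theta$. The indicator changes at most once as $i$ grows, so the spectral theorem gives (12).

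Below, all $o(1)$ terms are uniform in $c$ and in the sample point.

*Step 1: replacing the short lists by an interval.* Suppressing $c$, we have

$$\begin{aligned}U^{(1)}U^{(2)}U^{(3)}={}&A^{(1)}A^{(2)}A^{(3)}+A^{(3)}(U^{(1)}-A^{(1)})A^{(2)}\\&+U^{(1)}(U^{(2)}-A^{(2)})A^{(3)}+U^{(1)}U^{(2)}(U^{(3)}-A^{(3)}).\end{aligned}$$

By (11), $A^{(1)}A^{(2)}A^{(3)}F=A^{(1)}F+o(1)$ and $(U^{(a)}-A^{(a)})A_lF=o(1)$. Put

$$h_1=A^{(2)}F-A_lF,\qquad h_2=A^{(3)}F-A_lF,\qquad h_3=F.$$

These functions do not depend on $c$ and satisfy $|h_a|\le1$. From (9),

$$W_{l,c}F=T^{\sigma_l}Q_{l-1}\cdots Q_{l-s_1-1}A^{(1)}F+\sum_{a=1}^3\Pi_{c,a}\big(U_c^{(a)}-A^{(a)}\big)h_a+o(1), \tag{13}$$

where the $\Pi_{c,a}$ are averaging operators.

*Step 2: the error terms.* Fix $\epsilon>0$. Averaged over $c$, the sum in (13) has modulus at most $3\epsilon+2Z_l$, where

$$Z_l=\frac1{G_l}\sum_{c,a}\Pi_{c,a}\mathbf 1\big\{|(U_c^{(a)}-A^{(a)})h_a|>\epsilon\big\}.$$

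Averaging operators preserve expectations, so Lemma 1 gives

$$\mathrm EZ_l\le C_\epsilon\sum_{a}e^{-b_\epsilon\nu_a}\|h_a\|_2^2 .$$

The term $a=3$ is summable in $l$, because $\nu_3/\ln l\to\infty$. For $a=1,2$, the Cauchy–Schwarz inequality gives

$$\|h_a\|_2^2\le s_{a+1}\sum_{l-s_{a+1}\le i<l}\beta_i .$$

A given $\beta_i$ occurs only on levels with $i<l\le2i$ and $l-i\le s_{a+1}(l)$. Its total coefficient in $\sum_le^{-b_\epsilon\nu_a}\|h_a\|_2^2$ is therefore at most

$$e^{-b_\epsilon\nu_a(i)}\max_{i<l\le2i}s_{a+1}(l)^2 .$$

This is bounded in $i$, since (8) gives $\ln s_2=O(\ln u)=o(\nu_1)$ and $\ln s_3=O(u)=o(\nu_2)$. By (12), $\sum_l\mathrm EZ_l<\infty$, so $Z_l\to0$ almost surely. As $\epsilon$ is arbitrary, the average over $c$ of the sum in (13) tends to zero almost surely.

*Step 3: the main term.* The operator $Q_{l-s_1-2}\cdots Q_{l_0}$ shifts by at most $lL_{l-s_1-1}=o(L_{l-s_1})$. By (11), inserting it into the first term of (13) costs $o(1)$.

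Let $F^*=\sup_iA_iF$. The maximal ergodic inequality gives $\|F^*\|_2\le2\|F\|_2$. Since $T^{\sigma_l}\le4Q_l$ on nonnegative functions, the first term of (13) is at most

$$4\,Q_lQ_{l-1}\cdots Q_{l_0}F^*+o(1).$$

For $v\in[0,1)$, define $Q_i^v$ using the center $t_{i,\lfloor vG_i\rfloor}$. Because $G_i$ divides $G_l$, these centers are the ancestors of $(l,\lfloor vG_l\rfloor)$. Averaging over $c$ is thus integration over $v$, and almost surely

$$\limsup_l\frac1{G_l}\sum_cW_{l,c}F\le4\int_0^1\sup_l\,Q_l^v\cdots Q_{l_0}^vF^*\,dv .$$

Minkowski's inequality and Lemma 3 bound the norm of the right side by $8\|F^*\|_2\le16\|F\|_2$. ∎

*Proof of Theorem 3:* Let $T$ be the time shift of the band, and define

$$F_r=\sup\Big\{\Big|\frac1{|I|}\sum_{n\in I}x(n)-\mu\Big|:\ I\text{ an integer interval},\ 0\in I,\ |I|\ge r\Big\}.$$

Then $0\le F_r\le1$. Birkhoff's theorem, applied in both directions of time, gives $F_r\to0$ almost surely and hence in $L^2$.

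Let $m\ge rp_l$, and split $V=V^k_{l,c}(m)$ into maximal runs of consecutive slots. Each request is served in the run that contains its arrival slot. The length of a run $I$ therefore equals the number of requests arriving in it, and this number is at least $r$. For each arrival slot $ky\in I$, the mean of $x$ over $I$ is thus within $T^{ky}F_r$ of $\mu$.

Each entry of the pattern carries at most $2m/p_l$ requests. Summing over the requests gives

$$\Big|\frac1m\sum_{n\in V}x(n)-\mu\Big|\le\frac2{p_l}\sum_{y\in W_{l,c}}T^{ky}F_r .$$

By (10), this applies to all $m\ge\lambda_l/\ln\ln l$ once $l$ is large. Lemma 4, applied to the map $T^k$, now yields $\|\limsup_le_l\|_2\le32\|F_r\|_2$. Let $r\to\infty$. ∎

*Proof of Theorem 2(b):* Put $\kappa=1/\ln\gamma$ and $\ell=\Lambda^l+c\lambda_l$. From a large level on, take the union of the sets $V^1_{l,c}(m_{l,c})$, where

$$m_{l,c}=\lfloor\kappa(\ell+\lambda_l)\rfloor-\lfloor\kappa\ell\rfloor .$$

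These sets are disjoint and ordered in time, and their sizes telescope. If $z_j$ belongs to visit $(l,c)$, then $j=\kappa\ell+O(\lambda_l)$ and $\ln z_j=\ell+o(1)$. Since $\lambda_l\asymp(\ln\ln j)^\alpha$, this proves (2).

Bounding the unfinished last visit by its size, we obtain from (4) that almost surely

$$\Big|\sum_{j'\le j}(x(z_{j'})-\mu)\Big|=O\Big(\lambda_l+\sum_{i\le l}\Lambda^ie_i\Big)=o(\Lambda^l)=o(j).\qquad∎$$

## APPENDIX C
## PROOF OF THEOREM 4

We may assume that some band is suboptimal, so $0<\mu^*<1$. Fix an optimal band $k^*$. For suboptimal $k$, put $\rho_k^\circ=(1+\delta)/d(\mu_k,\mu^*)$.

Call round $(l,c)$ *accurate* if $|\hat\mu_k-\mu_k|\le\epsilon$ for all $k$ at the start of every round from level $\lceil l/2\rceil$ up to and including $(l,c)$.

**Claim.** *For every sufficiently small $\eta>0$ there is $\epsilon>0$ such that, in every accurate round of a large enough level, each suboptimal band is inactive and has $|\rho_k-\rho_k^\circ|\le\eta$.*

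By continuity of $d$, we can choose $\epsilon\le\eta$ so that on the levels concerned, the second entry of the minimum in (5) is within $\eta$ of $\rho_k^\circ$ for suboptimal $k$ and exceeds $1/\eta$ for $k^*$. The rates start at no less than $1/\ln\ln l$ and double until they reach that entry. Hence $|\rho_k-\rho_k^\circ|\le\eta$ and $\rho_{k^*}\ge1/\eta$ on all levels from $3l/4$ to $l$. It follows that

$$S_k\ge(\rho_k^\circ-2\eta)\ln t^+,\qquad S_{k^*}\ge\frac{\ln t^+}{2\eta}.$$

Every $y\in J_k$ then satisfies $d(\hat\mu_k,y)\le(1+\delta/2)/(\rho_k^\circ-2\eta)$. As $\eta\to0$, this bound tends to a number strictly below $d(\mu_k,\mu^*)$. So $\max J_k\le\mu^*-\zeta$ for some $\zeta>0$ and all small $\eta$. Pinsker's inequality gives $\min J_{k^*}\ge\mu^*-\epsilon-\sqrt{(1+\delta/2)\eta}$. For small $\eta$ band $k$ is therefore inactive, which proves the claim.

*Ergodic bands.* Let $N_i$ be the number of probes of band $k$ on level $i$. The rate at most doubles between levels, so $N_i\le4\Lambda N_{i-1}$ for large $i$. All visits of a level have the same size, and this size is covered by (4). At the start of any round of level $l$, therefore,

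$$|\hat\mu_k-\mu_k|\le\frac{\sum_{i\le l}N_ie_i}{\sum_{i<l}N_i}\to0\qquad\text{almost surely.}$$

For each $\epsilon$, all but finitely many rounds are thus accurate. By the claim, suboptimal bands are eventually sensed only as probes, and a round costs

$$\sum_k\Delta_k\lceil\rho_k\lambda_l\rceil=\big((1+\delta)C^*+o(1)\big)\lambda_l .$$

The values $\lambda_l$ of the rounds up to time $n$ sum to $(1+o(1))\ln n$, which gives the first assertion. For large $n$, the interval $(n,2n]$ meets at most two rounds, and $\lambda_l\asymp(\ln\ln\ln n)^\alpha$. This gives the second.

*Independent rewards.* The probe slots of a round are fixed at its start, so the successive probes of each band are i.i.d. By the claim, accurate rounds contribute at most $((1+\delta)C^*+K\eta+o(1))\ln n$ to the regret. We show that all other rounds contribute a bounded amount in expectation.

First consider rounds in which $k^*$ is inactive. Then $\mu_k\notin J_k$ for some $k$. The mean $\hat\mu$ of $S$ i.i.d. variables in $[0,1]$ with expectation $\mu$ satisfies $\mathrm P\{S\,d(\hat\mu,\mu)>y\}\le2e^{-y}$ [18]. The count $S_k$ has $O((2\Lambda)^l)=O(\ln^2t^+)$ possible values, and a round costs at most $t^+$. The expected cost of this case is therefore $O((t^+)^{-\delta/2}\ln^2t^+)$ per round, which is summable.

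Next consider inaccurate rounds in which $k^*$ is active. Both conditions are determined at the start of the round. For large $l$, each band has at least $l^2$ probes before level $\lceil l/2\rceil$. By Hoeffding's inequality, a round of level $l$ is then inaccurate with probability $O(e^{-2\epsilon^2l^2})$.

The probes of such a round cost $O(2^l\lambda_l)$. Over $N$ slots, UCB1 has expected regret at most $\sum_{k:\Delta_k>0}(8\ln N/\Delta_k+5\Delta_k)$ [3], which here is $O(\Lambda^l)$. Level $l$ has at most $\Lambda^l$ rounds, and $\sum_l\Lambda^{2l}e^{-2\epsilon^2l^2}<\infty$. Letting $\eta\to0$ completes the proof. ∎
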